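# THE OPTIMAL COST OF ITERATIVE METHODS UNDER BOUNDS ON AVERAGES OF THE FIRST DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-like methods based on decomposition techniques invert weighted averages of the first derivative. We study the equations for which all such averages have norm at most $M$ and an inverse of norm at most $1/\mu$. The derivative need not be continuous. Let $\kappa=M/\mu$. In $L_r[0,1]$, $1<r<\infty$, a method with one random quadrature node per step reduces the residual by a factor $\varepsilon$ in an expected $O(\kappa^{a_r}\ln(1/\varepsilon))$ steps, where $a_r=2+\max\{r,r/(r-1)\}$. We prove that this exponent is optimal: for large $\kappa$ and small $\varepsilon$, no randomized method achieves a smaller one, even for $C^\infty$ operators and with any finite number of nodes per step. In Hilbert space the exponent is therefore $4$. In $L_1$ and $L_\infty$ there is no polynomial bound. For methods confined to a bounded set, a separable Banach lattice admits a polynomial number of evaluations if and only if it is superreflexive.

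2020 *Mathematics Subject Classification*: 65J15, 65Y20, 46B20.

*Key words and phrases*: decomposition techniques, averaged derivative, random quadrature, lower bounds, Banach space.

**1. Introduction.** Let $X,Y$ be real Banach spaces, let $D\subseteq X$ be open and convex, and let $F:D\to Y$ be Gâteaux-differentiable. We ask how much work is needed to solve

$$F(x)=0 \tag{1.1}$$

when only bounds on the first derivative are available.

Decomposition techniques [13] lead to the three-step methods

$$\begin{aligned} y_n&=x_n-\alpha F'(x_n)^{-1}F(x_n),\\ z_n&=y_n-\beta A_n^{-1}F(y_n),\\ x_{n+1}&=z_n-\gamma B_n^{-1}F(z_n),\end{aligned}\tag{1.2}$$

where $A_n=\sum_{i=1}^p w_iF'(x_n+\theta_i(y_n-x_n))$ and $B_n$ is defined in the same way from $z_n$. Argyros, George and Erappa [1] studied the local convergence of (1.2) without the higher derivatives required earlier. They still assume that $F'$ is Lipschitz, which amounts to a bound on the second derivative. One use of that assumption is to make $A_n$ and $B_n$ uniformly invertible. We keep only this property.

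An *average* of $F'$ is a finite convex combination of operators $F'(x)$, $x\in D$. Our hypothesis is that every average $A$ is invertible and

$$\|A\|\le M,\qquad \|A^{-1}\|\le 1/\mu. \tag{1.3}$$

We put $\kappa=M/\mu$. Condition (1.3) covers several familiar situations.

- The center-Lipschitz condition of [1], with constant $L_0$ on a ball of radius $\varrho<1/L_0$ about a solution $x^*$, gives (1.3) for $F'(x^*)^{-1}F$ with $\kappa=(1+L_0\varrho)/(1-L_0\varrho)$.
- If $I-F$ is a contraction with factor $q$, then (1.3) holds with $\kappa=(1+q)/(1-q)$.
- Strongly monotone Lipschitz operators on a Hilbert space satisfy (1.3).
- For differentiable maps of $\mathbb R^d$, (1.3) is the quantitative form of the hypothesis of Clarke's inverse function theorem [3].

Newton's method can fail under such hypotheses [10]. For a simple example, take $D=(-1/4,1/4)$ and

$$f(x)=\begin{cases}2x+x^2\sin(1/x),&x\ne0,\\0,&x=0.\end{cases}$$

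Then $1/2\le f'\le7/2$, so $\kappa=7$. At $x=\pm1/(2\pi j)$ we have $f(x)=2x$ and $f'(x)=1$. Newton's method sends such a point to $-x$, and so does (1.2) with $\alpha=\beta=\gamma=p=w_1=1$ and $\theta_1=0$. Both methods have cycles arbitrarily close to the solution.

To compare all possible methods, let $\mathcal F_\kappa(X)$ be the class of operators $F:X\to X$ with $\|F(0)\|\le1$ that satisfy (1.3) with $M=1$ and $\mu=1/\kappa$. In one *step*, a method chooses finitely many points, depending measurably on a random seed and on the earlier answers. It then receives $F$ and $F'$ at those points. All other operations are free, including inversions and adjoints. The method *solves* $\mathcal F_\kappa(X)$ to accuracy $\varepsilon$ if, for each $F$ in the class, its output $\hat x$ satisfies $\|F(\hat x)\|\le\varepsilon\|F(0)\|$ with probability at least $1/2$. Let $N_X(\kappa,\varepsilon)$ be the least number of steps of such a method.

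Primes on exponents denote conjugates. Our main result, Theorem 3.3, states that for $X=L_r[0,1]$, $1<r<\infty$, and every $a<a_r=2+\max\{r,r'\}$,

$$c\,\kappa^{a}\ln(1/\varepsilon)\le N_X(\kappa,\varepsilon)\le C\,\kappa^{a_r}\ln(1/\varepsilon) \tag{1.4}$$

for large $\kappa$ and small $\varepsilon$. For $r=1$ and $r=\infty$, the left inequality holds with every $a$.

The upper bound adapts known ideas. In Hilbert space it is essentially the random-segment method of Zhang et al. [16] and Davis et al. [4], applied to $\|F\|$. Its Banach space form uses incremental convex approximation, as in [6].

The lower bound is the main contribution. The best one known to us for this class has order $\kappa\ln(1/\varepsilon)$. It follows, for deterministic methods, from the work of Jang and Ryu on contractions [7]. Kornowski [9] has proved that the rate of [4, 16] is optimal for finding stationary points of scalar Lipschitz functions. Yudin and Gasnikov [15] obtain lower bounds for systems with Lipschitz Jacobians from a single scalar equation. Neither result gives (1.4). Here the system is square, every average must be invertible, and one evaluation of $F'$ solves any linear equation.

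We use the standard device of revealing coordinates one step at a time [2, 5, 12]. The new ingredient is a long chain of matrices whose whole convex hull is well conditioned.

Section 2 contains the convergence analysis and Section 3 the lower bounds. Examples follow in Section 4.

**2. Convergence analysis.** We first introduce the parameters of the method. Let $1<p\le2$ and $S\ge1$. Call a Banach space *$(p,S)$-smooth* if

$$\|v+u\|\le1+\langle v^*,u\rangle+S\|u\|^p \tag{2.1}$$

for all $u$, all unit vectors $v$, and all norming functionals $v^*$ of $v$. This holds whenever the modulus of smoothness is at most $St^p/2$. Such a space is reflexive and has unique norming functionals. For $1<r<\infty$, the space $L_r$ satisfies (2.1) with $p=\min\{r,2\}$ [11, §1.e].

Let $P,Q\ge2$. Suppose that $Y$ is $(P',S)$-smooth and $X^*$ is $(Q',S)$-smooth. Put $\alpha=(4S\kappa)^{1-P}$ and $A_0=F'(x_0)$. Given $x_n,A_n$ with $F(x_n)\neq0$, let $v_n^*$ be the norming functional of $F(x_n)$, and put

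$$g_n=M^{-1}A_n^*v_n^*,\qquad w_n=(4S)^{1-Q}(\|g_n\|/2)^Q.$$

Let $u_n\in X$ be the unit vector with $\langle g_n,u_n\rangle=\|g_n\|$, and define

$$y_n=x_n-\alpha M^{-1}\|F(x_n)\|u_n. \tag{2.2}$$

If $\|F(y_n)\|\le(1-\alpha/(4\kappa))\|F(x_n)\|$, we *accept* $y_n$ and set $x_{n+1}=y_n$, $A_{n+1}=A_n$. Otherwise we draw $\theta_n$ uniformly from $[0,1]$ and set

$$x_{n+1}=x_n,\qquad A_{n+1}=(1-w_n)A_n+w_nF'(x_n+\theta_n(y_n-x_n)). \tag{2.3}$$

The method stops if it meets a solution. We write $\bar U(x,R)$ for a closed ball.

THEOREM 2.1. *Let $X,Y$ be separable and have the smoothness just stated. Suppose that (1.3) holds and $\bar U(x_0,R)\subseteq D$, where $R=4\|F(x_0)\|/\mu$. Then method (2.2)–(2.3) remains in $\bar U(x_0,R)$ and converges almost surely to the only solution $x^*$ of (1.1) in $D$. Moreover, $\|x_n-x^*\|\le\|F(x_n)\|/\mu$. For $0<\varepsilon<1$, the expected number of iterations until $\|F(x_n)\|\le\varepsilon\|F(x_0)\|$ is at most*

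$$(8S\kappa)^Q\,\big\lceil(4S\kappa)^P\ln(1/\varepsilon)\big\rceil. \tag{2.4}$$

*Proof.* By the mean value theorem, $F(x)-F(y)$ is a limit of vectors $A(x-y)$ with $A$ an average. Hence

$$\mu\|x-y\|\le\|F(x)-F(y)\|\le M\|x-y\|. \tag{2.5}$$

An accepted step satisfies $\|y_n-x_n\|\le4(\|F(x_n)\|-\|F(y_n)\|)/\mu$. By induction,

$$\|x_n-x_0\|+4\|F(x_n)\|/\mu\le R,$$

and so $x_n,y_n\in\bar U(x_0,R)$. Each $A_n$ is an average, so $1/\kappa\le\|g_n\|\le1$.

Suppose that $y_n$ is rejected, and put $g(\theta)=M^{-1}F'(x_n+\theta(y_n-x_n))^*v_n^*$. Since $S\alpha^{P'}=\alpha/(4\kappa)$, inequality (2.1) in $Y$ gives

$$1-\frac{\alpha}{4\kappa}<\frac{\|F(y_n)\|}{\|F(x_n)\|}\le1-\alpha\int_0^1\langle g(\theta),u_n\rangle\,d\theta+\frac{\alpha}{4\kappa}.$$

The integral is therefore less than $1/(2\kappa)\le\|g_n\|/2$. Now $g_{n+1}=g_n+w_n(g(\theta_n)-g_n)$ and $S(2w_n/\|g_n\|)^{Q'}=w_n/4$. Applying (2.1) in $X^*$ and taking the conditional expectation, we get

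$$\mathbb E\|g_{n+1}\|\le\|g_n\|(1-w_n/4).$$

By Jensen's inequality,

$$\mathbb E\|g_{n+1}\|^{-Q}\ge\|g_n\|^{-Q}(1+w_n/2)\ge\|g_n\|^{-Q}+2(8S)^{-Q}.$$

Since $\|g_n\|^{-Q}\le\kappa^Q$ always, a run of rejections has expected length at most $(8S\kappa)^Q/2$. Each acceptance multiplies the residual by at most $1-(4S\kappa)^{-P}$. This proves (2.4).

It follows that $F(x_n)\to0$ almost surely. The remaining assertions follow from (2.5). ∎

REMARK 2.2. 1. An iteration uses one value of $F$ and at most one value of $F'$.

2. For $X=Y=L_r$ we may take $P=\max\{r',2\}$ and $Q=\max\{r,2\}$. Then $P+Q=a_r$.

**3. Lower bounds.** We construct matrices $A_0,\dots,A_N$ that reveal the coordinates slowly. They describe a signal passing through nested chains of amplifiers. Two negative feedbacks keep every convex combination well conditioned. One controls the coarse levels and produces the exponent $P$. The other controls the fine levels and produces $Q$.

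*Parameters.* Fix $1\le r\le\infty$, and put $P=\max\{r',2\}$ and $Q=\max\{r,2\}$. Fix integers $m\ge1$, $b\ge8^m$ and $H\ge1$. In this section $C,c>0$ depend only on $m$ and $r$.

Let $k=\lfloor mQ/(P+Q)\rfloor$ if $1<r<\infty$. Let $k=0$ if $r=1$, and $k=m$ if $r=\infty$. Define

$$q_\ell=Q\quad(1\le\ell\le k),\qquad q_\ell=P'\quad(k<\ell\le m),\qquad q_{m+1}=r.$$

Each $q_\ell$ is $2$ or $r$. Further, put

$$\tau_\ell=8^{\ell-m},\qquad\Gamma_\ell=4/\tau_\ell,\qquad\beta_\ell=\tfrac14b^{1/q_\ell-1},\qquad\nu_\ell=b^{-1/q_1-\dots-1/q_\ell},\quad\nu_0=1,$$

$$K=\max\{b^{k/Q},b^{(m-k)/P}\}\le b^{1+m/(P+Q)}. \tag{3.1}$$

Define scalar functions $G_\ell$ on $[\tau_\ell,1]$ by $G_0(u)=u$ and

$$G_\ell(u)=u\Big(1+\Gamma_\ell\gamma^{-b}+\beta_\ell\sum_{i=0}^{b-1}\gamma^{-i}\Big)^{-1},\qquad\gamma=\Gamma_\ell G_{\ell-1}(u). \tag{3.2}$$

By induction, $\gamma\ge2$ and $u/2\le G_\ell(u)\le u$, and $G_\ell$ is increasing and $C$-Lipschitz. For $1\le\ell\le m$ there is thus a number $\sigma_\ell\in[\tau_\ell/4,\tau_\ell/2]$ with $\Gamma_\ell G_{\ell-1}(\sigma_\ell)=1$.

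*The space.* Let $N=Hb^m$. Write each *time* $t\in\{1,\dots,N\}$ as

$$t=1+\sum_{\ell=1}^{m+1}(i_\ell-1)b^{\ell-1},$$

with digits $1\le i_1,\dots,i_m\le b$ and $1\le i_{m+1}\le H$. A *block of level $\ell$*, $0\le\ell\le m$, is an interval of $b^\ell$ times obtained by fixing $i_{\ell+1},\dots,i_{m+1}$. A block $J$ of positive level is the union of its consecutive *children* $J_1,\dots,J_b$.

An *array* is a real function on the blocks of one level. To define its norm, first take the Euclidean norm over the digits with $q_\ell=2$, and then the $\ell_r$-norm over the other digits. We use the following property.

(N) The norm is monotone in the moduli of the entries and lies between their maximum and their sum. A nonnegative matrix acting on the digit $i_\ell$ alone has norm at most its norm on $\ell_{q_\ell}$.

For $q_\ell\ne2$, the last assertion follows from Minkowski's inequality. It applies also to single rows and columns.

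The space $E$ has a coordinate $v_J$ for every block $J$. It also has a coordinate $z_{J,t}$ for every block $J$ of positive level and every $t\in J$. The time of $v_J$ is $\max J$, and that of $z_{J,t}$ is $t$. Sorted by kind and level, the coordinates form $2m+1$ arrays, those of the second kind being indexed by $t$. The norm of $E$ is the sum of their norms.

Let $E_J$ be spanned by the coordinates of $J$ and its sub-blocks. Let $\iota_J$ be the unit vector of the coordinate $v_{\{\min J\}}$.

*The matrices.* Let $1=d_0\ge d_1\ge\dots\ge d_N\ge0$, and put

$$\lambda_t=d_{t-1}-d_t,\qquad d_J^+=d_{\min J-1},\qquad d_J^-=d_{\max J},\qquad\lambda_J=d_J^+-d_J^-.$$

Call a block $J$ of level $\ell$ *active* if $d_J^-\ge\tau_\ell$. The children of an active block are active.

We define an operator $T_J$ and functionals $o_J,h_J$ on $E_J$. In all cases $o_J=d_J^-v_J$. At level $0$, put $T_J=I$ and $h_J=\lambda_Jv_J$. At level $\ell\ge1$, a subscript $i$ refers to the child $J_i$, and $\xi^i,f^i$ denote components in $E_{J_i}$. Put

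$$h_J=\sum_{i=1}^bh_i+\sum_{t\in J}\lambda_tz_{J,t}.$$

The equation $T_J\xi=f$ is defined to mean

$$T_i\xi^i=f^i+s_i\iota_i\quad(1\le i\le b),\qquad v_J=f_J+o_b,\qquad z_{J,t}=f_{J,t}+\nu_\ell o_J, \tag{3.3}$$

where the functionals are evaluated at $\xi$ and

$$s_1=-\beta_\ell\sum_{i=1}^bo_i-o_b-\sum_{i=1}^bh_i,\qquad s_{i+1}=\Gamma_\ell o_i\quad(1\le i\le b).$$

Finally, define $T=T(d)$ on $E$ by imposing the first equation of (3.3) on the $H$ blocks of level $m$, with $s_1=0$ and $s_{i+1}=o_i/2$. The matrix $T(d)$ is affine in $d$. Note also that

$$|h_J(\xi)|\le C\lambda_J\|\xi\|. \tag{3.4}$$

LEMMA 3.1. *Each $T_J$ is invertible. For $J$ of level $\ell$, put $e_J=T_J^{-1}\iota_J$, $g_J=o_J(e_J)$ and $\rho_J=h_J(e_J)$. Then:*

(a) $0\le g_J\le d_J^-$ *and* $\lambda_J\nu_\ell g_J\le\rho_J\le2$;

(b) *if $J$ is active, then $\|e_J\|\le C$ and $|\ln(g_J/G_\ell(d_J^-))|\le C\lambda_J$;*

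(c) *if $\lambda_J\ge\tau_\ell$, then $\rho_J\ge c\nu_\ell/b$;*

(d) $\|e_J\|\le Cb^2K$.

*Proof.* We use induction on $\ell$. At level $0$ we have $g_J=d_J^-$ and $\rho_J=\lambda_J$, and all assertions are clear. Let $\ell\ge1$, and drop the subscript $\ell$ from $\Gamma,\beta,\sigma$.

(a) Put $\zeta_i=T_i^{-1}f^i$, $\gamma_i=\Gamma g_i$ and $\phi_i=\Gamma o_i(\zeta_i)$. With $\xi^i=\zeta_i+s_ie_i$, the equation $T_J\xi=f+s_0\iota_J$ reduces to

$$s_{i+1}=\gamma_is_i+\phi_i\quad(1\le i\le b),\qquad\Lambda(s)=s_0-\sum_ih_i(\zeta_i), \tag{3.5}$$

where

$$\Lambda(s)=s_1+\frac\beta\Gamma\sum_{i=2}^{b+1}s_i+\frac{s_{b+1}}\Gamma+\sum_{i=1}^b\rho_is_i.$$

The homogeneous recursion with $s_1=1$ has a nonnegative solution, and $\Lambda\ge1$ on it. Hence (3.5) is uniquely solvable.

Let $\bar s\ge0$ be the solution for $f=0$, $s_0=1$. From $\Lambda(\bar s)=1$ we obtain

$$\bar s_1\le1,\qquad\bar s_{b+1}\le\Gamma,\qquad\sum_i\bar s_i\le Cb^{1-1/q_\ell},\qquad\sum_i\rho_i\bar s_i\le1. \tag{3.6}$$

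Moreover,

$$g_J=d_J^-\bar s_{b+1}/\Gamma,\qquad\rho_J=\sum_i\rho_i\bar s_i+\lambda_J\nu_\ell g_J,\qquad\|e_J\|\le2+\sum_i\bar s_i\|e_i\|. \tag{3.7}$$

This proves (a).

(b) By induction, $\gamma_i\ge2e^{-C\lambda_i}$. Since $\sum\lambda_i\le1$, the ratios $\pi_i=\bar s_i/\bar s_{b+1}$ satisfy $\pi_i\le C2^{i-b}$. Thus

$$\bar s_i\le C2^{i-b}\qquad\text{for active }J, \tag{3.8}$$

and $\|e_J\|\le C$ by (3.7). Next, $\Lambda(\bar s)=1$ gives

$$\frac{d_J^-}{g_J}=1+\Gamma\pi_1+\beta\sum_{i=2}^{b+1}\pi_i+\Gamma\sum_{i=1}^b\rho_i\pi_i.$$

Put $\gamma=\Gamma G_{\ell-1}(d_J^-)$. By induction, $|\ln(\gamma_i/\gamma)|\le C\lambda_J$. Hence, with $u=b+1-i$,

$$|\pi_i-\gamma^{-u}|\le Cu2^{-u}\lambda_J.$$

Also $\rho_i\le C\lambda_i$, by (3.4). Comparison with (3.2) shows that $d_J^-/g_J$ and $d_J^-/G_\ell(d_J^-)$ differ by at most $C\lambda_J$. Both are at least $1$, so (b) follows.

(c) For an arbitrary $J$, let $i_*$ be the first index with $d_{i_*}^-<\sigma$, and let $j$ be the index of the first inactive child. If either does not exist, set it equal to $b+1$. Since $\sigma\ge2\tau_{\ell-1}$, we have $i_*\le j$. By (a) and (b) for the children,

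$$\gamma_i\ge e^{-C\lambda_i}\ \ (i<i_*),\qquad\gamma_i\le e^{C\lambda_i}\ \ (i_*\le i<j),\qquad\gamma_i\le\tfrac12\ \ (i\ge j). \tag{3.9}$$

Consequently,

$$\max_i\bar s_i\le C\bar s_{i_*},\qquad\sum_{i\ge j}\bar s_i\le C\bar s_{i_*}. \tag{3.10}$$

Suppose that $i_*\le b$. Let $i_0\le i_*$ be the first index with $d_{i_0}^-<\sigma+1/b$. For $i_0\le i<i_*$ we have $\gamma_i\le e^{C/b+C\lambda_i}$. Therefore

$$\bar s_i\ge c\bar s_{i_*}\qquad(i_0\le i\le i_*). \tag{3.11}$$

We claim that

$$\rho_J\ge c\,\nu_{\ell-1}\bar s_{i_*}/b\qquad\text{if }i_*\le b\text{ and }d_J^+\ge\sigma+1/b. \tag{3.12}$$

If $J_{i_*}$ is inactive, then $\lambda_{i_*}\ge\sigma-\tau_{\ell-1}\ge\tau_{\ell-1}$, and (3.12) follows from (c) for this child. If it is active, then (a) and (b) give $\rho_i\ge c\lambda_i\nu_{\ell-1}$ for $i\le i_*$. Since $\sum_{i=i_0}^{i_*}\lambda_i\ge1/b$, the claim follows from (3.7) and (3.11).

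Now let $\lambda_J\ge\tau_\ell$. Then $d_J^+\ge\tau_\ell\ge\sigma+1/b$. By (3.10),

$$1=\Lambda(\bar s)\le Cb^{1/q_\ell}\bar s_{i_*}+\rho_J.$$

We may therefore assume $\bar s_{i_*}\ge cb^{-1/q_\ell}$, since otherwise $\rho_J\ge1/2$. If $i_*\le b$, then (3.12) gives (c). If $i_*=b+1$, then $d_J^-\ge\sigma$, so $g_J\ge c/b$ by (3.7), and (a) gives (c).

(d) When (3.12) does not apply, either $i_*=b+1$, or (3.11) holds with $i_0=1$. In both cases $\bar s_{i_*}\le C$ by (3.6). So always

$$\bar s_{i_*}\le C+Cb\rho_J/\nu_{\ell-1}.$$

We prove by induction that

$$\|e_J\|\le Cb+Cb^2\rho_J/\nu_\ell. \tag{3.13}$$

In (3.7) the active children contribute at most $Cb$. By (3.10), the others contribute at most

$$Cb\sum_{i\ge j}\bar s_i+\frac{Cb^2}{\nu_{\ell-1}}\sum_i\rho_i\bar s_i\le Cb+\frac{Cb^2\rho_J}{\nu_{\ell-1}}.$$

This proves (3.13). Since $\nu_k=b^{-k/Q}$, it gives (d) for $\ell\le k$.

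For $\ell>k$ we have $\sum\bar s_i\le Cb^{1/P}$. Starting from (3.13) at level $k$, the relations (3.7) give

$$\|e_J\|\le Cb^{1+(\ell-k)/P}+Cb^2\rho_J/\nu_k.$$

As $\rho_J\le2$, this completes the proof. ∎

LEMMA 3.2. *For every nonincreasing $d$ as above, $T(d)$ is invertible, and*

$$\|T(d)\|\le C,\qquad\|T(d)^{-1}\|\le Cb^3K.$$

*If $d\equiv1$, then $\|T(d)^{-1}\|\le C$.*

*Proof.* The terms of $T$ containing the $o_J$ are bounded by (N) and the choice of $\beta_\ell,\nu_\ell$. Those containing the $h_J$ are bounded by (3.4), since $\sum\lambda_J\le1$ on each level. Hence $\|T\|\le C$. We estimate the inverse in three stages.

*Regular blocks.* Let $\Sigma=\{\sigma_1,\dots,\sigma_m,\tau_0,\dots,\tau_m\}$, and put

$$\omega_J=\lambda_J+\#\big(\Sigma\cap(d_J^-,d_J^+]\big).$$

This quantity is additive over children, and its sum over any level is at most $2m+2$. Call $J$ *regular* if $\omega_J=\lambda_J$. On each level, all but at most $2m+1$ blocks are regular.

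The children of a regular block are regular, and they are either all active or all inactive. In a regular block, $i_*$ is $1$ or $b+1$, so $\bar s_i\le C$ by (3.6) and (3.10). Induction in (3.7), with the bound $\rho_J\le2$ for the other blocks, now gives

$$\rho_J\le C\omega_J\qquad\text{for all }J. \tag{3.14}$$

*Responses to inputs.* For an array $y$ of level $\ell$, put $B_\ell y=\sum_Jy_Je_J$. Apart from new coordinates of norm at most $C\|y\|$, this is $B_{\ell-1}$ applied to the array $(y_J\bar s_i)$, where $\bar s$ depends on $J$. We use (N) and induction.

- On arrays supported by active blocks, $\|B_\ell\|\le C$, by (3.8).
- On arrays supported by regular blocks, $\|B_\ell\|\le Cb$. Indeed, if the children are active, use $\bar s_i\le C$ and the preceding bound. If they are inactive, then $\bar s_i\le2^{1-i}$.

Applying Lemma 3.1(d) to the boundedly many remaining blocks, we obtain

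$$\|B_\ell\|\le Cb^2K. \tag{3.15}$$

*General right-hand sides.* Let $\|f\|\le1$, and let $\zeta_J$ be $T_J^{-1}$ applied to the component of $f$ in $E_J$. We prove that on each level

$$\Big\|\sum_{J\text{ active}}\zeta_J\Big\|\le C,\qquad\big\|(o_J(\zeta_J))_J\big\|\le Cb,\qquad|h_J(\zeta_J)|\le Cb\,\omega_J,\qquad\Big\|\sum_J\zeta_J\Big\|\le Cb^3K. \tag{3.16}$$

Level $0$ is clear. For $J$ of level $\ell\ge1$, let $\tilde s$ solve the recursion in (3.5) with $\tilde s_{i_*}=0$. Solving forwards and backwards from $i_*$, and using (3.9), we find

$$|\tilde s_i|\le C\sum_{u<j}|\phi_u|+\sum_{j\le u<i}2^{u+1-i}|\phi_u|.$$

By induction, the array of the $\phi_u$ belonging to active children has norm at most $C$. The array of all the $\phi_u$ has norm at most $Cb$. The $b\times b$ matrix of ones has norm $b$, and the matrix in the second sum has norm at most $2$. So by (N), the arrays formed by the $\tilde s_i$, $i\le b$, and by the $\tilde s_{b+1}$ have norm at most $Cb$.

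The solution of (3.5) with $s_0=0$ is $\tilde s+y_J\bar s$, where

$$y_J=-\Lambda(\tilde s)-\sum_ih_i(\zeta_i).$$

By (3.14) and induction,

$$\sum_i\big(\rho_i|\tilde s_i|+|h_i(\zeta_i)|\big)\le Cb\,\omega_J, \tag{3.17}$$

and these bounds have sum at most $Cb$ over the level. The other terms of $\Lambda(\tilde s)$ are controlled by (N). Hence $\|y\|\le Cb$.

We have $\zeta_J=\tilde\zeta_J+y_Je_J$, where $\tilde\zeta_J$ has components

$$\zeta_i+\tilde s_ie_i,\qquad\tilde v_J=f_J+\tilde s_{b+1}/\Gamma_\ell,\qquad\tilde z_{J,t}=f_{J,t}+\nu_\ell d_J^-\tilde v_J.$$

The arrays $\tilde v$ and $\tilde z$ have norm at most $Cb$. This gives the second estimate in (3.16). The third follows from (3.14) and (3.17), and the fourth from (3.15).

For the first estimate, consider only active $J$. Then $i_*=b+1$ and $\gamma_i\ge2e^{-C\lambda_i}$, so

$$|\tilde s_i|\le C\sum_{u\ge i}2^{i-u}|\phi_u|.$$

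All children are active, so $|h_i(\zeta_i)|\le C\lambda_i$ by (3.4). The arrays $\tilde s,y,\tilde v,\tilde z$ therefore have norm at most $C$. The bound for $B_{\ell-1}$ and $B_\ell$ on active blocks completes the induction.

Finally, the solution of $T\xi=f$ is $\xi=\sum\zeta_i+B_ms$, where $i$ runs over the blocks of level $m$ and

$$s_1=0,\qquad s_{i+1}=\tfrac12g_is_i+\tfrac12o_i(\zeta_i).$$

Since $g_i\le1$, we get $\|s\|\le Cb$, and so $\|\xi\|\le Cb^3K$. If $d\equiv1$, every block is active, and the same argument gives $\|\xi\|\le C$. ∎

We can now prove the main result.

THEOREM 3.3. *Let $X=L_r[0,1]$, $1\le r\le\infty$. Put $a_r=2+\max\{r,r'\}$, so that $a_1=a_\infty=\infty$. For every $0<a<a_r$ there are $c,\kappa_0,\varepsilon_0>0$, depending only on $a$ and $r$, such that*

$$N_X(\kappa,\varepsilon)\ge c\,\kappa^a\ln(1/\varepsilon)\qquad(\kappa\ge\kappa_0,\ 0<\varepsilon\le\varepsilon_0).$$

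*This remains true if the class is restricted to $C^\infty$ operators. If $1<r<\infty$, then also*

$$N_X(\kappa,\varepsilon)\le C_r\,\kappa^{a_r}\ln(1/\varepsilon)\qquad(\kappa\ge1,\ 0<\varepsilon\le1/2).$$

*Proof.* The upper bound follows from Theorem 2.1 and Markov's inequality. We prove the lower bound in four stages.

*A nonlinear map on $E$.* Let $\Pi_t$ be the projection onto the coordinates of time at most $t$. Let $A_t$ be $T(d)$ for the sequence equal to $1$ up to time $t$ and to $0$ afterwards. Then

$$T(d)=A_0+\sum_{t=1}^Nd_t(A_t-A_{t-1}).$$

Consider a column of $T-I$ of time $t$. Its entries are combinations of $d_t$ and $\lambda_t$. By (3.3), the coefficient $d_t$ occurs only in rows of time at most $t+1$, and $\lambda_t$ only in rows of time at most $t$. Hence

$$A_t-I=\Pi_{t+1}(A_t-I)\Pi_{t+1},\qquad(A_t-A_{t-1})\Pi_{t-1}=0. \tag{3.18}$$

Put $\iota=\iota_{\{1\}}$, and let $v_*$ be the coordinate $v_J$ of the last block of level $m$. Its time is $N$. Since $G_m(1)\ge1/2$,

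$$v_*(A_N^{-1}\iota)=G_m(1)\big(G_m(1)/2\big)^{H-1}\ge2\cdot4^{-H}. \tag{3.19}$$

Let $\delta>0$ be small. Choose a smooth nondecreasing function $\chi$ that is $0$ on some interval $[0,\eta']$, is $1$ on $[\delta,\infty)$, and satisfies $u\chi'(u)\le\delta$. This is possible because $\int_0^\delta du/u=\infty$. Put $\eta=\eta'/(2\sqrt{\dim E})$. Choose a smooth $1$-Lipschitz function $\psi$ that vanishes on $[-\eta,\eta]$ and satisfies $|\psi(u)-u|\le2\eta$.

Apply $\psi$ coordinatewise, write $|\cdot|$ for the Euclidean norm, and define

$$d_t(\xi)=\chi\big(|(I-\Pi_{t-1})\psi(\xi)|\big),\qquad\Phi(\xi)=T(d(\xi))\xi-\iota.$$

The sequence $d(\xi)$ is nonincreasing, and $\Phi$ is $C^\infty$.

Put $u=|(I-\Pi_{t-1})\psi(\xi)|$. Then $|(I-\Pi_{t-1})\xi|\le u+\eta'$. This is at most $2u$ where $\chi'(u)\ne0$, and at most $2\delta$ where $\chi(u)\ne1$. By the second identity in (3.18),

$$\|\Phi'(\xi)-T(d(\xi))\|\le C'\delta,\qquad\|\Phi(\xi)-A_N\xi+\iota\|\le C'\delta, \tag{3.20}$$

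where $C'$ does not depend on $\delta$ or $\xi$.

Convex combinations of nonincreasing sequences are nonincreasing. So for small $\delta$, Lemma 3.2 shows that every average $A$ of $\Phi'$ satisfies $\|A\|\le C$ and $\|A^{-1}\|\le Cb^3K$. Decreasing $\delta$ if necessary, we also get from (3.19), (3.20) and $\|A_N^{-1}\|\le C$ that

$$\|\Phi(\xi)\|\ge c4^{-H}\qquad\text{whenever }|v_*(\xi)|<\eta. \tag{3.21}$$

*Transfer to $L_r$.* Put two coordinates of $E$ in the same group if they belong to the same array and agree in all digits with $q_\ell\ne2$. For $r=1$ and $r=\infty$, the groups are singletons. Assign disjoint intervals $\Omega\subset[0,1]$ to the groups.

To each coordinate we shall assign a Rademacher function $\epsilon$ of its interval, using different functions within a group. Let $U:E\to X$ send the corresponding unit vector to $|\Omega|^{-1/r}\epsilon$. Let the corresponding coordinate of $V:X\to E$ be

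$$x\mapsto|\Omega|^{-1/r'}\int_\Omega x\,\epsilon.$$

Then $VU=I$ and $\|U\|,\|V\|\le C$, whichever functions are chosen. For $1<r<\infty$ this follows from Khintchine's inequality in $L_r$ and $L_{r'}$. For $r=1,\infty$ it is immediate. Define

$$F(x)=x+U\big(\Phi(Vx)-Vx\big).$$

Every average of $F'$ has the form $I+U(A-I)V$, with $A$ an average of $\Phi'$. Its inverse is $I+U(A^{-1}-I)V$. Hence a constant multiple of $F$ belongs to $\mathcal F_\kappa(X)$ whenever $\kappa\ge C_1b^3K$, with $C_1=C_1(m,r)$. We suppress this multiple. Also $VF(x)=\Phi(Vx)$ and $F(0)=-U\iota$.

*Choice of the Rademacher functions.* Let $W_t$ be the open convex set of those $x$ for which all coordinates of $Vx$ of time greater than $t$ have modulus less than $\eta$. On $W_t$, the sequence $d(Vx)$ equals $d(\Pi_tVx)$ and vanishes after time $t$. By (3.18), $F$ agrees on $W_t$ with

$$F_t(x)=x+U\big[(T(d(\Pi_tVx))-I)\Pi_{t+1}Vx-\iota\big].$$

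This operator depends only on the functions assigned to times at most $t+1$.

Fix a method with $N-1$ steps, extended arbitrarily to all sequences of answers. Regard its output as the point of step $N$. Simulate the method by answering step $t$ with $F_{t-1}$. The points of the first $t$ steps then depend only on the seed and on the functions assigned to times less than $t$.

For each seed there are finitely many such points, and the Rademacher coefficients of each tend to zero. We can therefore choose the functions of time $t$, independently of the seed, with the following property. With probability at least $1-1/(4N)$, all coordinates of time $t$ of $Vx$ have modulus less than $\eta$ at all these points $x$. We do this successively for $t=1,\dots,N$.

With probability at least $3/4$, the points of step $t$ then lie in $W_{t-1}$ for every $t$. On this event, the simulated run is the true run on $F$, and $\hat x\in W_{N-1}$. By (3.21),

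$$\|F(\hat x)\|\ge c_14^{-H}\|F(0)\|,\qquad c_1=c_1(m,r)>0.$$

Thus $N_X(\kappa,\varepsilon)\ge Hb^m$ whenever $\kappa\ge C_1b^3K$ and $\varepsilon<c_14^{-H}$.

*Choice of the parameters.* Put $\vartheta=4+m/(P+Q)$, so that $b^3K\le b^\vartheta$ by (3.1). Since $m/\vartheta\to P+Q=a_r$, we can fix $m$ with $m/\vartheta\ge a$. Take $b=\lfloor(\kappa/C_1)^{1/\vartheta}\rfloor$, and let $H$ be the largest integer with $c_14^{-H}>\varepsilon$. For large $\kappa$ and small $\varepsilon$ we have $b\ge8^m$, $H\ge1$, and $Hb^m\ge c\kappa^a\ln(1/\varepsilon)$. ∎

The same construction identifies the Banach lattices in which a polynomial cost is possible.

COROLLARY 3.4. *For a separable Banach lattice $X$, the following are equivalent.*

(i) *$X$ is superreflexive.*

(ii) *There are $a,C_X$ such that, for all $\kappa\ge1$ and $0<\varepsilon\le1/2$, some randomized method solves $\mathcal F_\kappa(X)$ to accuracy $\varepsilon$ with at most $C_X\kappa^a\ln(1/\varepsilon)$ evaluations, while keeping its points and its output in a ball that depends only on $\kappa$ and $\varepsilon$.*

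*The implication* (i)⇒(ii) *holds in every separable Banach space.*

*Proof.* By Pisier's theorem [14], a superreflexive space has an equivalent norm with modulus of smoothness of power type. It also has one whose dual norm has this property. Use the first on the range of $F$ and the second on its domain. This changes $\kappa$ and $\varepsilon$ by constant factors, and Theorem 2.1 gives (ii).

Suppose that $X$ is not superreflexive. Then, for $r=1$ or for $r=\infty$, it contains uniformly isomorphic and uniformly complemented copies of $\ell_r^n$ for all $n$ ([8], [11, §1.f]). We repeat the proof of Theorem 3.3 inside such a copy, with one point per step and with constants that may depend on $X$. Only the choice of $U$ and $V$ changes.

Reserve $2^s$ coordinates of $\ell_r^n$ for each coordinate of $E$. If $r=1$, the candidates for the corresponding column of $U$ and row of $V$ are the reserved unit vectors and their coordinate functionals. If $r=\infty$, they are $s$ Rademacher functions on the reserved set and their normalized coefficient functionals. In both cases, the functionals are composed with the projection onto the copy.

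At a point of the given ball, the number of candidate functionals of modulus at least $\eta$ is bounded independently of $s$. This follows from the definition of the norm if $r=1$, and from Bessel's inequality if $r=\infty$. There are at most $N$ points. So for large $s$, averaging over the candidates gives a choice with the failure probability $1/(4N)$ required in the proof. The lower bound follows for every $a$, contradicting (ii). ∎

REMARK 3.5. 1. The sets $W_t$ are open, convex and increasing. Theorem 3.3 therefore remains true if the method also receives higher derivatives, or the exact integrals $\int_0^1F'(x+\theta(y-x))\,d\theta$ between its points. No choice of the nodes, the weights or the finite number $p$ in (1.2) can lower the exponent.

2. The lower bounds concern infinite-dimensional spaces. They do not exclude better estimates in a fixed finite dimension.

3. We have not proved the left inequality of (1.4) at $a=a_r$. We also do not know whether Corollary 3.4 holds for all separable Banach spaces.

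**4. Examples.** We close with two equations to which Theorem 2.1 applies although $F'$ need not be Lipschitz.

EXAMPLE 4.1. For the function $f$ of the introduction, take $M=7/2$, $\mu=1/2$, $P=Q=2$ and $S=1$. Since $|f(x)|\le9|x|/4$, we have $R\le18|x_0|$. Theorem 2.1 gives convergence whenever $|x_0|<1/76$. This includes the points $\pm1/(2\pi j)$, $j\ge13$, at which Newton's method cycles.

EXAMPLE 4.2. Let $X=Y=L_r[0,1]$, $1<r<\infty$, and $y\in X$. Let $\varphi:\mathbb R\to\mathbb R$ be differentiable with $|\varphi'|\le L$, and define

$$F(x)(s)=x(s)+\int_0^s\varphi(x(t))\,dt-y(s).$$

Every average has the form $I+B$, where $B$ is a Volterra operator whose kernel is bounded by $L$. Since $\|B^j\|\le L^j/j!$, condition (1.3) holds with $M=1+L$ and $\mu=e^{-L}$. Method (2.2)–(2.3) therefore converges almost surely from every starting point.

Table 1 lists the exponents in (2.4). By Theorem 3.3, the last column is optimal for the class $\mathcal F_\kappa(L_r)$.

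**Table 1.** Optimal exponent of $\kappa$ in $L_r[0,1]$

| $r$ | $P$ | $Q$ | $a_r$ |
|---|---|---|---|
| $1$ | – | – | no polynomial bound |
| $4/3$ | 4 | 2 | 6 |
| $3/2$ | 3 | 2 | 5 |
| $2$ | 2 | 2 | 4 |
| $3$ | 2 | 3 | 5 |
| $4$ | 2 | 4 | 6 |
| $\infty$ | – | – | no polynomial bound |
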